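# STEERING AS IF INFORMED: THE TIGHT PRICE OF UNKNOWN UTILITIES IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal recommends actions to, and pays, no-regret agents who repeatedly play an extensive-form game. How much does it lose by not knowing their utilities? Existing guarantees compare the principal with an equilibrium or a robust candidate rule. They therefore mix this loss with the cost of the agents' regret, which an informed principal also bears. We separate the two. We first determine exactly what a principal can guarantee when it knows the utilities and may use any correlation devices adaptively. We then show that a principal who does not know the utilities earns this value, in every game, up to $\widetilde O(T^{-1/3})$ against agents with square-root regret. Regret alone can cost order $T^{-1/4}$, so even the leading constant of the informed optimum is matched. For regret $t^\alpha$ the gap is $\widetilde O(T^{-(1-\alpha)/(2-\alpha)})$, and this exponent is optimal for every $\alpha\in[0,1)$. The principal observes only terminal histories, sends only action recommendations, and never resets the game or the learners. Its loss bound is polynomial in the size of the game.

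## 1 INTRODUCTION

A dispatcher wants exactly one of two couriers to take a job worth $1$. Taking it costs a courier $1/2$. With perfectly rational couriers, the dispatcher pays one of them just over $1/2$ and keeps the rest. Couriers who learn, with average regret $a$, may ignore so thin a margin. The best the dispatcher can then guarantee is $1/2-\sqrt{2a}+O(a)$, even if it knows the costs (Proposition 6.1). At the usual rate $a=T^{-1/2}$, this is a loss of order $T^{-1/4}$. How much more does it lose if it does not know the costs?

The closest work is the certified selection theorem of Anonymous (2027, Theorem 5.1). Its principal estimates incentives, certifies which rules in a known class are robust, and steers play to the best certified rule. The theorem assumes interfaces for learning and steering. They are implemented together only for large compliance bonuses, using full feedback, restarts inside the game, and a regret bound on each block of rounds. Two other papers learn the whole game. Zhang et al. (2026) lose $O(T^{-1/4})$ in normal form. Yorulmaz & Başar (2026) treat extensive form, with optimality gap $\widetilde O(T^{-1/4})$ and average payments $\widetilde O(T^{-1/8})$. Section 7 compares the models.

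As the couriers show, an $O(T^{-1/4})$ bound does not isolate the cost of ignorance. We use a stronger benchmark: the best guarantee of an *informed* principal, in the same game and against the same class of learners. To reach it, the principal certifies the value of a rule against learners. This replaces certifying the rule's margin against rational agents.

The main obstacle is negative regret. An agent who has done better than all its comparators can afterwards act arbitrarily for a long time. Earlier methods separate phases by extra signals or by blockwise assumptions. Ours keeps all agents nearly indifferent throughout learning, so that little negative regret accumulates.

**Contributions.** The results settle four questions.

(1) *What can an informed principal guarantee?* Exactly the value of a one-round max-min problem over action recommendations (Theorem 2.4).

(2) *Can the learning and steering interfaces be removed?* Yes. Terminal histories reveal all incentives (Theorem 3.2), and every robust rule can be steered with bounded payments (Theorem 4.1). Anonymous (2027) leaves both problems open.

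(3) *How close can an uninformed principal come?* Within $\widetilde O(\Delta(T))$ of the informed value, where $R$ bounds the agents' regret and
$$\Delta(T):=\min_{L\in\{1,\dots,T\}}\Big(\frac LT+\frac{R(L)}L\Big).$$
This is our main result, Theorem 5.2.

(4) *Can it come closer?* For $R(t)=t^\alpha$, not in general: a loss of order $\Delta(T)$ is unavoidable already in $2\times2$ games (Theorem 6.2).

## 2 MODEL AND BENCHMARK

The game is finite, has perfect recall, and has $n$ agents. Its set of leaves is $Z$, with $N=|Z|\ge2$. Let $\chi(z)>0$ be the product of the chance probabilities on the path to $z$. After a shift and a change of monetary unit, the payoffs $u_0,\dots,u_n$ lie in $[0,1]$. The principal has payoff $u_0$ and knows everything except $u=(u_1,\dots,u_n)$.

For a pure strategy $s_i$, let $s_i[z]\in\{0,1\}$ indicate that it takes all of agent $i$'s actions on the path to $z$. Extend this to mixed strategies by expectation and to profiles by products. For $v:Z\to\mathbb R$ and a profile $x$, write $v(x)=\sum_z\chi(z)v(z)x[z]$. The notation $\widetilde O$ hides polynomials in $n$, $N$ and logarithms.

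**Definition 2.1 (Mechanisms and candidates).** *A* mechanism *draws a seed $\omega$ from a finite distribution, independently of chance. At each information set $I$ it sends the mover a private message determined by $(\omega,I)$. It pays agent $i$ an amount $q_i(\omega,z)\ge0$, and has* cap *$P$ if all these amounts are at most $P$. A* policy *chooses actions from the agent's information set and the messages it has received.*

*A* candidate *$(\mu,q)$ is a mechanism whose seed is a pure profile $r\sim\mu$. It recommends $r_i(I)$ until agent $i$ first disobeys, and then sends that agent nothing.*

Candidates use the device of von Stengel & Forges (2008). In round $t$, the principal announces a mechanism $M_t$. The agents then choose a distribution $D_t$ over profiles of pure policies; independent learners choose a product distribution. Policies, seed and chance are drawn independently, and the principal sees only its seed and the leaf.

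Let $U_i(M,D)$ be the expectation of $u_i+q_i$, and $V(M,D)$ that of $u_0-\sum_iq_i$. The principal's average value is $\bar V_T=\frac1T\sum_tV(M_t,D_t)$. Under a finite cap $P\ge1$, the realized average is within $O(nP\sqrt{\log(2/\delta)/T})$ of $\bar V_T$ with probability $1-\delta$, by the Azuma–Hoeffding inequality.

**Definition 2.2 (Regret).** *Let $R\ge1$ be a known nondecreasing function with $R(t)/t$ nonincreasing. The agents have* regret $R$ *if, for every agent $i$, policy $\psi_i$ and $t\le T$,*
$$\sum_{\tau\le t}\big[U_i(M_\tau,(\psi_i,D_{\tau,-i}))-U_i(M_\tau,D_\tau)\big]\le R(t).$$

All sums start at round one, and nothing is assumed about blocks of rounds. The contextual trigger regret of Anonymous (2027) also suffices for our positive results (Remark C.5).

**Definition 2.3 (Guaranteed value).** *For a candidate $M$, agent $i$'s* obedience regret *is $O_i(M,D;u)=U_i(M,(\mathrm{obey},D_{-i}))-U_i(M,D)$. For $a>0$ and $P\le\infty$, set*
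$$G_a(M;u)=\min\{V(M,D):O_i(M,D;u)\le a\text{ for all }i\},\qquad W_P(a)=\sup_MG_a(M;u),$$
*where the supremum is over candidates with cap $P$.*

**Theorem 2.4 (The informed value).** *Let $a=R(T)/T$. A principal who knows $u$ can guarantee a value arbitrarily close to $W_P(a)$ by repeating one candidate. Conversely, there are agents with regret $R$ who force $\bar V_T\le W_P(a)$ against every adaptive sequence of mechanisms with cap $P$.*

## 3 WHAT TERMINAL HISTORIES REVEAL

Errors matter only through incentives, so we measure them by the seminorm
$$\|v\|_i=\max_{s,\,s_i'}|v(s_i',s_{-i})-v(s)|.$$
A small seminorm still allows large errors at unlikely leaves. We therefore scale payments by the weight
$$\kappa_\varepsilon(z)=\min\{1,\varepsilon/\chi(z)\}.$$
Given $\varepsilon$, the *repair* $M^+$ of a candidate adds $2\kappa_\varepsilon(z)r_i[z]$ to each $q_i(r,z)$.

**Proposition 3.1 (Repair).** *Suppose $u,\hat u$ take values in $[0,1]$ and $\|u_i-\hat u_i\|_i\le\varepsilon$ for all $i$. For all candidates $M$ and all $D$, $i$ and $a$,*
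$$O_i(M^+,D;u)\ge O_i(M,D;\hat u),\qquad G_a(M^+;u)\ge G_a(M;\hat u)-2nN\varepsilon .$$
*The same holds with $u$ and $\hat u$ exchanged.*

The repair leaves $a$ unchanged. This is essential, because $\varepsilon$ will be much larger than $a$.

**Theorem 3.2 (On-path elicitation).** *For every $L\le T$ and $\delta\in(0,1)$, there are an explicit number*
$$A\le(nN\log_2 2L)^{O(1)}\big(R(L)+\log(1/\delta)\big)$$
*and a procedure with the following guarantee. It announces candidates with cap $20n$ during the first $L'\le L$ rounds and outputs $\hat u$ with values in $[0,1]$. Against agents with regret $R$, with probability at least $1-\delta$, every agent $i$ satisfies:*

*(i) Accuracy. $\|u_i-\hat u_i\|_i\le 2nNA/L$.*

*(ii) Little negative regret. $\sum_{t\le L'}O_i(M_t,D_t;u)\ge-A$.*

*Proof idea.* Each stage halves the error. The principal recommends random play, cancels its current estimate by payments, and plays a payment game against all agents at once. A small bonus keeps disobedience rare. The payment game is also tilted toward a fully mixed *anchor* strategy that never changes. The tilt bounds the anchor's cumulative gain over obedience from below, while no-regret bounds the gain of every strategy from above. Hence all strategies have nearly equal cumulative payoffs at the end of every block, and differences between blocks reveal the incentives. Appendix C gives the procedure and proof.

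## 4 ONE TARGET: FROM AN EXPECTED MARGIN TO STEERING

A *trigger deviation* obeys until a given action is recommended at a given information set. It then disobeys and follows a fixed continuation. A candidate is *$\rho$-robust* if, against obedient others, each such deviation loses at least $\rho$ conditional on its trigger, whenever that trigger has positive probability. Let $V_0(M)$ be the value under obedience, and let $\mathrm{OPT}$ be its supremum over $0$-robust candidates.

Let $\iota_i(r,z)=r_i[z](1-r_{-i}[z])$ indicate that agent $i$ obeyed and someone else did not. Paying on this event is the compensation device of Monderer & Tennenholtz (2004) and Zhang et al. (2024). We call it *insurance*. It costs nothing when everyone obeys.

**Theorem 4.1 (Steering with an expected margin).** *Let $M$ be $\rho$-robust with $\rho>0$ and cap $B$. Form $M^{\rm ins}$ by adding $2n(1+B)\iota_i$ to each $q_i$. Then, for every $D$,*
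$$\sum_iO_i(M^{\rm ins},D;u)\ge\rho\Pr\nolimits_D[\text{someone disobeys}],$$
*and $G_a(M^{\rm ins};u)\ge V_0(M)-3n^3(1+B)a/\rho$.*

**Corollary 4.2 (Stability of the benchmark).** *If $P\ge6n+2$ and $0<a\le a'$, then*
$$\mathrm{OPT}-6n^2\sqrt a\le W_P(a)\le\mathrm{OPT},\qquad W_P(a')\ge W_P(a)-6n^2\frac{a'-a}{\sqrt a}.$$

## 5 A CLASS OF TARGETS: CERTIFY VALUES AND MATCH THE INFORMED PRINCIPAL

**Setting.** Fix $1\le L\le T/2$ and run the procedure of Theorem 3.2. Put
$$\varepsilon=\frac{2nNA}L,\qquad a'=\frac{R(T)+A}{T-L},\qquad \widehat G(M)=G_{a'}(M^+;\hat u)-2nN\varepsilon .$$
The principal can compute the certificate $\widehat G(M)$ for every candidate.

**Theorem 5.1 (Certified values over any class).** *Let $\mathcal T$ be any nonempty class of candidates, finite or not. Choose $\widehat M\in\mathcal T$ whose certificate is within $\varepsilon$ of the supremum, and announce $\widehat M^{++}$ in all remaining rounds. Against agents with regret $R$, with probability at least $1-\delta$:*

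*(i) Safety. $G_{a'}(M^{++};u)\ge\widehat G(M)$ for every $M\in\mathcal T$.*

*(ii) Oracle comparison. $\widehat G(\widehat M)\ge\sup_{M\in\mathcal T}G_{a'}(M;u)-5nN\varepsilon$.*

*(iii) Steering. $\bar V_T\ge\sup_{M\in\mathcal T}G_{a'}(M;u)-5nN\varepsilon-21n^2L/T$.*

*Proof.* Work on the event of Theorem 3.2. Proposition 3.1 applied to $M^+$ gives (i). With $u$ and $\hat u$ exchanged, it gives $\widehat G(M)\ge G_{a'}(M;u)-4nN\varepsilon$, and hence (ii).

Each agent's total obedience regret is at most $R(T)$, and the learning rounds contribute at least $-A$. So the average $\bar D$ of the $D_t$ over the steering rounds satisfies $O_i(\widehat M^{++},\bar D;u)\le a'$. By linearity, these rounds have average value at least $G_{a'}(\widehat M^{++};u)$. That number is at most $1$, and each learning round has value at least $-20n^2$. Now (iii) follows from (i) and (ii). □

**Theorem 5.2 (Main theorem).** *Let $20n\le P\le\infty$. There is a strategy for the principal that does not depend on $u$ and announces only candidates with cap $P+4$, such that for every $u$ and all agents with regret $R$, with probability at least $1-\delta$,*
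$$\bar V_T\ \ge\ W_P\!\Big(\frac{R(T)}T\Big)-(nN\log_2 2T)^{O(1)}\log(2/\delta)\,\Delta(T).$$
*For $R(t)=Ct^\alpha$ with fixed $C\ge1$ and $0\le\alpha<1$, the loss is $\widetilde O(T^{-(1-\alpha)/(2-\alpha)})$.*

*Proof.* Write $\Delta=\Delta(T)$. If $\Delta\ge1/2$, paying nothing suffices, since $W_P\le1$. Otherwise the minimizing $L$ is below $T/2$. Apply Theorem 5.1 to the class of all candidates with cap $P$.

Since $R\ge1$, we have $A\le\Xi R(L)$ with $\Xi=(nN\log_22T)^{O(1)}\log(2/\delta)$. Thus $\varepsilon\le2nN\Xi\Delta$ and $L/T\le\Delta$. For $a=R(T)/T\le R(L)/L<1$, we have $a'-a\le2aL/T+2A/T$. Using $R(L)\le R(T)$ and the AM–GM inequality,
$$\frac{a'-a}{\sqrt a}\le\frac{2L}T+2\Xi\sqrt{\frac{R(L)}T}\le(2+\Xi)\Delta .$$
Corollary 4.2 now replaces $W_P(a')$ by $W_P(a)$ within the claimed loss. □

For square-root regret, Theorem 5.2 and Corollary 4.2 give
$$\bar V_T\ge\mathrm{OPT}-\big[\mathrm{OPT}-W_P(R(T)/T)\big]-\widetilde O(T^{-1/3}).$$
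The bracket is at most $6n^2\sqrt{R(T)/T}$. By Theorem 2.4, it is exactly what an informed principal with cap $P$ must lose in this particular game.

Selection by margin is also available, with no erosion of the margin.

**Corollary 5.3 (Robust candidates).** *Let $\mathcal T$ have cap $B$, and let $\rho>0$. Certify $M\in\mathcal T$ if $M^+$ is $\rho$-robust for $\hat u$. On the event of Theorem 3.2, every truly $\rho$-robust $M^\star\in\mathcal T$ is certified, and $M^{++}$ is truly $\rho$-robust for every certified $M$. Choose a certified $\widehat M$ with $V_0$ within $\varepsilon$ of the supremum, and repeat $(\widehat M^{++})^{\rm ins}$. Then, for every such $M^\star$,*
$$\bar V_T\ge V_0(M^\star)-3n^3(B+5)a'/\rho-5nN\varepsilon-21n^2L/T .$$

*Proof.* Apply the first inequality of Proposition 3.1 to a single trigger deviation against obedient others. This transfers margins in both directions. Two repairs cost at most $4nN\varepsilon$. Theorem 4.1 and the accounting in Theorem 5.1 finish the proof. □

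## 6 INSTANTIATION AND A MATCHING LOWER BOUND

In the *courier game*, two agents simultaneously work or rest. The principal receives $1$ if exactly one works, and $0$ otherwise. An agent receives $1/2$ for resting and $0$ for working. In the variant $\Gamma_j^\eta$, agent $j$ is *cheap*: it receives $\eta$ for working.

**Proposition 6.1.** *In the courier game, $|W_P(a)-(1/2-\sqrt{2a})|\le a$ for $P\ge1$ and $a\le10^{-3}$.*

**Theorem 6.2 (The exponent is optimal).** *Let $R(t)=t^\alpha$ with $0\le\alpha<1$. There is $c>0$ such that the following holds for all large $T$, with $\eta=cT^{-(1-\alpha)/(2-\alpha)}$. Consider any principal who knows everything except which agent is cheap, and who may use arbitrary mechanisms without a cap. For some $j\in\{1,2\}$, there are agents in $\Gamma^\eta_j$ with regret $R$ such that, with probability at least $1/2$,*
$$\bar V_T\le W_1(R(T)/T)-\eta/2 .$$

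*Proof idea.* Both agents behave as if neither were cheap. Any mechanism that makes this pretense expensive for them also produces miscoordination that is expensive for the principal. They keep pretending until the principal has lost more than the information is worth. The agent whom the principal employs less can afford the pretense even if it is the cheap one. Appendix D has the details.

## 7 RELATED WORK AND SCOPE

**Certified selection.** Anonymous (2027) introduces the certify, select and steer formulation followed here. Its class is finite, or is a payment family over one recommendation rule, and its comparators must exceed a margin threshold. Theorem 5.1 allows any class and needs no margin. Theorem 5.2 competes with adaptive informed principals.

**Steering with known utilities.** Under trajectory feedback, Zhang et al. (2024) steer with a cap that grows with $T$. They also show that no game-independent cap permits vanishing average payments, which is consistent with the $O(n)$ cap used here. Robustness to approximate best responses is studied by Camara et al. (2020) and Bacchiocchi et al. (2025). Lin & Chen (2024) show that a fixed strategy earns such a max-min value against one no-regret agent; the first half of Theorem 2.4 is their argument. The converse combines linear programming duality with the revelation argument of Myerson (1982).

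**Learning through payments.** The payment game, solved by projected gradient steps (Zinkevich, 2003), is due to Zhang et al. (2026). They identify negative regret as the obstacle and avoid it with an extra signal. Yorulmaz & Başar (2026) shrink the error geometrically, as we do. They give each epoch a fresh context with its own regret guarantee. Their sample bound can scale with the number of pure profiles and with an inverse minimum reach probability. Theorem 3.2 needs no such contexts and is polynomial in $n$ and $N$. Neither paper compares with the informed principal's finite-horizon value.

**Scope.** Messages cannot reveal chance moves or other agents' hidden actions, for either principal. The converse in Theorem 2.4 lets agents correlate, whereas the agents of Theorem 6.2 randomize independently. Repairs change a candidate's payments and can exceed the cap by $4\kappa_\varepsilon(z)\le4$. The polynomial factors have large degree, the lower bound concerns the dependence on $T$, and we make no claim of computational efficiency.

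## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## APPENDIX ROADMAP

| Result | Proof |
|---|---|
| Proposition 3.1 and shared tools | Appendix A |
| Theorems 2.4 and 4.1, Corollary 4.2 | Appendix B |
| Theorem 3.2 | Appendix C |
| Proposition 6.1, Theorem 6.2 | Appendix D |

## A WEIGHTS AND COLLISIONS

Draw a move at every chance node independently, and let $z_s$ be the leaf then reached by the pure profile $s$. Thus $\Pr[z_s=z]=\chi(z)s[z]$, and $z_s=z_{s'}$ exactly when $s'[z_s]=1$. Since $\chi\kappa_\varepsilon=\min\{\chi,\varepsilon\}$, every chance event $E$ and every set $Y\subseteq Z$ satisfy
$$\mathbb E[\mathbf 1_E\,\kappa_\varepsilon(z_s)]\le\min\{\Pr E,N\varepsilon\}\le N\min\{\varepsilon,\Pr E\},\tag{1}$$
$$\sum_{z\in Y}\chi(z)\kappa_\varepsilon(z)\ge\min\{\varepsilon,\chi(Y)\}.\tag{2}$$

Under a candidate, agent $i$'s pure policy and $r_i$ determine the pure strategy $s_i$ that it plays. Fix $r$ and $s$, and put
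$$p_i=\Pr[r_i[z_s]=0],\qquad p=\Pr[z_s\ne z_r]\le\sum_ip_i .$$
The leaves consistent with $(r_i,s_{-i})$ but not with $s$ have $\chi$-mass $p_i$. So (2), applied to the function $\beta_i(z)=\kappa_\varepsilon(z)r_i[z]$, gives
$$\beta_i(r_i,s_{-i})-\beta_i(s)\ge\min\{\varepsilon,p_i\}.\tag{3}$$

*Proof of Proposition 3.1.* Let $w=u_i-\hat u_i$, so $|w|\le1$. Then $w(r_i,s_{-i})-w(s)\ge-\min\{\varepsilon,2p_i\}$. By (3), the repair $2\beta_i$ offsets this amount. Taking expectations proves the first inequality. Hence every $D$ feasible for $G_a(M^+;u)$ is feasible for $G_a(M;\hat u)$. By (1), the repair costs at most $2nN\varepsilon$ under any $D$. □

Define
$$C_i=\{z:r_i[z]=s_{-i}[z]=1,\ s_i[z]=r_{-i}[z]=0\}.$$
A *collision* occurs if $z_{(r_i,s_{-i})}\in C_i$ for some $i$. Its probability is at most $c(r,s):=\sum_i\chi(C_i)$. Write $\mathbf 1_z$ for the unit vector at $z$.

**Lemma A.1.** *(a) For any $\kappa:Z\to\mathbb R$,*
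$$(\kappa\iota_i)(r_i,s_{-i})-(\kappa\iota_i)(s)=\sum_{z\in C_i}\chi(z)\kappa(z).$$
*(b) If no collision occurs, then for every $i$,*
$$\mathbf 1_{z_s}-\mathbf 1_{z_{(r_i,s_{-i})}}=\mathbf 1_{z_{(s_i,r_{-i})}}-\mathbf 1_{z_r}=(1-r_i[z_s])(\mathbf 1_{z_s}-\mathbf 1_{z_r}).$$

*Proof.* In (a), the coefficient of $\chi(z)\kappa(z)$ is $r_i[z](1-r_{-i}[z])s_{-i}[z](1-s_i[z])$, which is the indicator of $C_i$.

In (b), all three vectors vanish if $z_s=z_r$. Otherwise the two paths split at a node of some agent $j$. Every hybrid of $r$ and $s$ reaches this node.

For $l\ne j$, the leaf $y=z_{(r_l,s_{-l})}$ has $r_j[y]=0$. Since $y\notin C_l$, we get $s_l[y]=1$, so $y=z_s$. The leaf $y'=z_{(r_j,s_{-j})}$ has $s_j[y']=0$. Since $y'\notin C_j$, we get $r_{-j}[y']=1$, so $y'=z_r$.

Thus $z_s$ and $z_r$ are each consistent with both $r_l$ and $s_l$, for all $l\ne j$. A hybrid therefore reaches $z_s$ if $j$ uses $s_j$, and $z_r$ if $j$ uses $r_j$. The three vectors equal $\mathbf 1_{z_s}-\mathbf 1_{z_r}$ for $i=j$ and vanish for $i\ne j$. □

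## B PROOFS FOR THE BENCHMARK AND FOR STEERING

**Recommending policies.** Given a mechanism $M$ and mixed policies $\psi=(\psi_i)$, define a candidate $M^\psi$ as follows. Draw the seed $\omega$ and, independently, a pure policy from each $\psi_i$. Let $r$ be the resulting pure profile, and pay $\mathbb E[q_i(\omega,z)\mid r]$ at each leaf $z$. This preserves the cap.

A policy $\phi_i$ for $M^\psi$ composes with $\psi_i$ to give a mixed policy $\phi_i\circ\psi_i$ for $M$, and obedience composes to $\psi_i$. Given $r$ and $\phi$, the leaf is independent of $\omega$. So all expected payoffs of $\phi$ in $M^\psi$ equal those of the independent profile $(\phi_i\circ\psi_i)_i$ in $M$.

*Proof of Theorem 2.4.* If the principal repeats a candidate $M$, the average of the $D_t$ is feasible for $G_a(M;u)$. This proves the first claim.

For the converse, fix a mechanism $M$ with cap $P$. Minimize $V(M,D)$ over those $D$ at which no agent gains more than $a$ by switching to a fixed policy. This is a finite linear program, and a Nash equilibrium is feasible for it. Let $w$ be its value. Grouping the dual multipliers by agent gives numbers $\lambda_i\ge0$ and mixed policies $\psi_i$ with
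$$V(M,D)+\sum_i\lambda_i\big[U_i(M,(\psi_i,D_{-i}))-U_i(M,D)-a\big]\ge w\quad\text{for all }D.$$
Substituting composed policies gives
$$V(M^\psi,D)+\sum_i\lambda_i[O_i(M^\psi,D;u)-a]\ge w\quad\text{for all }D.$$
Hence $w\le G_a(M^\psi;u)\le W_P(a)$. Let the agents play a minimizer in every round. Their regret at time $t$ is at most $at\le R(t)$. □

*Proof of Theorem 4.1.* Fix $r$ and $s$, and let $v_i=u_i+q_i(r,\cdot)$, which takes values in $[0,1+B]$. By Lemma A.1(b),
$$v_i(r_i,s_{-i})-v_i(s)\ge v_i(r)-v_i(s_i,r_{-i})-2(1+B)c(r,s).$$
By Lemma A.1(a), insurance adds exactly $2n(1+B)c(r,s)$ to the sum of the obedience regrets. Therefore
$$\sum_iO_i(M^{\rm ins},D;u)\ge\sum_i\mathbb E[v_i(r)-v_i(s_i,r_{-i})].$$
Fix agent $i$'s pure policy, and partition play against obedient others by the trigger at which it first disobeys, as in Anonymous (2027, Lemma A.2). On each part the policy is a trigger deviation. So the $i$th term is at least $\rho\Pr[z_{(s_i,r_{-i})}\ne z_r]$. If $z_s\ne z_r$, this event holds for the agent at the splitting node, which proves the first claim.

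For $D$ feasible at level $a$, it follows that $\Pr[z_s\ne z_r]\le na/\rho$. Outside this event, the principal's payoff is as under obedience. On it, the principal loses at most $1+nB+2n^2(1+B)\le3n^2(1+B)$. □

*Proof of Corollary 4.2.* **Cap one suffices for OPT.** Let $(\mu,q)$ be $0$-robust and fix $i$. Under obedience, let $E_\sigma$ be the event that agent $i$'s action sequence $\sigma$ is played. By perfect recall, these events are nested for comparable sequences and disjoint otherwise.

Start from $q_i'=0$ and process the sequences from longest to shortest. At $\sigma$, raise $q_i'$ on the obedient plays in $E_\sigma$, keeping it at most $1$, until
$$\mathbb E[q_i'\mathbf 1_{E_\sigma}]=\min\{\mathbb E[q_i\mathbf 1_{E_\sigma}],\Pr E_\sigma\}.$$
This is possible because the right side is at most $\Pr E_\sigma$ and at least the sum of the same expression over the immediate extensions of $\sigma$. The empty sequence gives $\mathbb Eq_i'\le\mathbb Eq_i$.

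The unconditional utility gain of a deviation triggered at $\sigma$ is at most both terms in the minimum. Under $q'$ the deviator is paid nothing. So $(\mu,q')$ is $0$-robust, has cap $1$, and has no lower value.

**Lower bound.** Put $\rho=3n\sqrt a$. If $\rho>1$, the bound follows from $W_P\ge0$ and $\mathrm{OPT}\le1$. Otherwise, adding $\rho\,r_i[z]$ to $q_i'$ gives a $\rho$-robust candidate with cap $2$. Its insured version has cap $6n+2$. By Theorem 4.1, the total loss is at most $n\rho+9n^3a/\rho=6n^2\sqrt a$.

**Upper bound and stability.** Let $M$ be any candidate and $\psi$ a Nash equilibrium of it. Then $M^\psi$ is $0$-robust, so $V(M,\psi)\le\mathrm{OPT}$. Also $O_i(M,\psi;u)\le0$, so $G_a(M;u)\le\mathrm{OPT}$.

If $D$ is feasible at level $a'$, then $\frac a{a'}D+(1-\frac a{a'})\psi$ is feasible at level $a$. Thus
$$\mathrm{OPT}-G_{a'}(M;u)\le\frac{a'}a\big(\mathrm{OPT}-G_a(M;u)\big).$$
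Optimizing over $M$ gives $W_P(a)-W_P(a')\le(\frac{a'}a-1)(\mathrm{OPT}-W_P(a))$. The lower bound completes the proof. □

## C PROOF OF THE ELICITATION THEOREM

We use the sequence form (Koller et al., 1996). Mixed strategies correspond exactly to nonnegative vectors indexed by an agent's action sequences that equal $1$ at the empty sequence and satisfy the *flow equations*: at each information set, the entries of the child sequences sum to the entry of the parent. For a function of one agent's strategy, $\operatorname{osc}$ denotes its maximum minus its minimum.

### C.1 Anchors, environments and representatives

For each leaf, pick a pure strategy of agent $i$ consistent with it. The *anchor* $x_i^\circ$ is the uniform mixture of these $N$ strategies, so all its sequence-form entries are at least $1/N$. For every strategy $x$, the vector $(Nx_i^\circ-x)/(N-1)$ is then a strategy too. Consequently, for affine $H$,
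$$\operatorname{osc}H\le N\big(\max H-H(x_i^\circ)\big).\tag{4}$$

**Lemma C.1 (A spanning list).** *There is a list $\Pi$ of at most $nN$ product profiles, each with $\pi_j[z]\ge1/(2nN)$ for all $j$ and $z$, such that for all $i$ and $v$,*
$$\|v\|_i\le3N\max_{\pi\in\Pi}\operatorname{osc}v(\cdot,\pi_{-i}).$$

*Proof.* Let $\nu=1/(2n)$. Consider the finite family of profiles with $\pi_j=(1-\nu)x_j+\nu x_j^\circ$, where each $x_j$ is pure or equals $x_j^\circ$. For each $i$, choose among the vectors $(\pi_{-i}[z])_z$ a basis of their span with maximum volume. By Cramer's rule, every such vector has coefficients in $[-1,1]$ in this basis; this is the barycentric spanner of Awerbuch & Kleinberg (2008). Let $\Pi$ collect the chosen profiles over all $i$.

A pure strategy can be written as $s_j=(\pi_j-\nu x_j^\circ)/(1-\nu)$. Expanding the product over $j\ne i$ writes $(s_{-i}[z])_z$ as a combination of family vectors. Its total absolute coefficient is at most $(\frac{1+\nu}{1-\nu})^{n-1}<3$. Expanding each family vector in the basis gives the claim. □

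**Lemma C.2 (A small representative).** *If $|w|\le1$ and $\|w\|_i\le\varepsilon$, then for every $\pi_{-i}$ there is $\theta^\star\in[-1,1]^Z$ such that $(w-\kappa_\varepsilon\theta^\star)(\cdot,\pi_{-i})$ is constant.*

*Proof.* Let $\mathcal L$ be the space of vectors that satisfy agent $i$'s flow equations and vanish at the empty sequence. For $y\in\mathcal L$, write $y[z]$ for its entry at $i$'s sequence leading to $z$, and set
$$\ell(y)=\sum_z\chi(z)w(z)\pi_{-i}[z]\,y[z],\qquad m(y)=\sum_z\chi(z)\kappa_\varepsilon(z)\pi_{-i}[z]\,|y[z]|.$$
We claim that $\ell\le m$ on $\mathcal L$.

First let $y=s_i-s_i'$ be a difference of pure strategies, and let the opponents be pure. The leaves reached only under $s_i$, and those reached only under $s_i'$, have the same $\chi$-mass, say $d$. By (2), $\ell(y)\le\min\{\varepsilon,2d\}\le m(y)$. Averaging covers mixed opponents.

Now take any nonzero $y\in\mathcal L$. A shortest sequence with a nonzero entry ends at an information set $I$ whose parent entry is zero. So $I$ has a positive child $\sigma$ and a negative child $\sigma'$. Let $s_i$ play $\sigma$ and afterwards always choose a positive child. Let $s_i'$ play $\sigma'$ and afterwards always choose a negative child. The flow equations make both choices possible. Let the two strategies agree elsewhere.

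Every nonzero entry of $s_i-s_i'$ then has the same sign as that entry of $y$. Subtract the largest multiple that reverses no sign; this shrinks the support. By induction, $y$ is a positive combination of such differences with no cancellation. Both $\ell$ and $m$ are additive along it, which proves the claim.

Finally, let $y$ range over the unit ball of $\mathcal L$. The minimax theorem gives
$$\min_{\theta\in[-1,1]^Z}\max_y\Big[\ell(y)-\sum_z\chi(z)\kappa_\varepsilon(z)\theta(z)\pi_{-i}[z]y[z]\Big]=\max_y[\ell(y)-m(y)]\le0 .$$
At a minimizer $\theta^\star$, the bracket is a linear function that is nonpositive on a ball, so it vanishes on $\mathcal L$. □

### C.2 The procedure

Set
$$J=nN\lceil\log_22L\rceil,\quad C=20nN^3,\quad\lambda=\frac1{192nN^3J},\quad\gamma=\frac\lambda{2nC},$$
$$\Theta=\frac{576nN^2}\gamma,\quad\Lambda=1+\ln\frac{nJ}\delta,\quad A=\big\lceil\Theta R(L)+(60NJ\Theta)^2\Lambda\big\rceil .$$
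Start from $\hat u\equiv1/2$ and run stages at precisions $\varepsilon=1,\frac12,\dots,2^{1-K}$, where $K\ge0$ is the largest integer with $nNA(2^K-1)\le L$. A stage has one *block* of $A/\varepsilon$ rounds for each $\pi\in\Pi$. There are at most $J$ blocks and at most $L$ rounds, and $2^{-K}<2nNA/L$.

Within a block, write $\kappa=\kappa_\varepsilon$. Each agent has a vector $\theta_i^t\in[-1,1]^Z$ that starts at $0$. The principal recommends $r\sim\pi$ and pays
$$q_i^t(r,z)=2-\hat u_i(z)-\kappa(z)\theta_i^t(z)+\lambda\kappa(z)r_i[z]+16n\,\kappa_{N\varepsilon}(z)\,\iota_i(r,z)\ \in[0,20n].$$

After observing $z^t$, the principal simulates a leaf $\tilde z^t$. It follows $z^t$ up to the first disobedient move, replaces that move by the recommended one, and continues with $r$ and fresh chance moves. If nobody disobeyed, $\tilde z^t=z^t$. The two continuations use disjoint chance nodes, so $(z^t,\tilde z^t)$ has the law of $(z_s,z_r)$ given $(r,s)$. Put
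$$g_i^t(z)=\kappa(z)\Big[(1-r_i[z^t])\big(\mathbf 1_{z^t}-\mathbf 1_{\tilde z^t}\big)(z)-\gamma\chi(z)\big(x_i^\circ[z]-\pi_i[z]\big)\pi_{-i}[z]\Big].$$
Let $\theta_i^{t+1}$ be the projection of $\theta_i^t+g_i^t/\sqrt A$ onto $[-1,1]^Z$. The term containing $\gamma$ is the tilt toward the anchor.

The block returns $f_i^\pi=\hat u_i+\kappa\bar\theta_i$, where $\bar\theta_i$ is the block average. At the end of the stage, replace $\hat u_i$ by any $\hat u_i'\in[0,1]^Z$ with
$$\operatorname{osc}(\hat u_i'-f_i^\pi)(\cdot,\pi_{-i})\le\frac{\varepsilon}{12N}\quad\text{for all }\pi\in\Pi.\tag{5}$$
If there is none, keep $\hat u_i$.

### C.3 One round and one block

Call a stage *valid* if $w_i=u_i-\hat u_i$ satisfies $\|w_i\|_i\le\varepsilon$ for all $i$. Fix a block of a valid stage. Expectations in round $t$ are conditional on the past, $M_t$ and $D_t$. Define
$$v_i^t=w_i-\kappa\theta_i^t,\qquad h_i^t(x)=v_i^t(x,\pi_{-i})-v_i^t(\pi),$$
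$$e^t=\mathbb E\sum_i\min\{\varepsilon,p_i\},\qquad k^t=\mathbb E\min\{c(r,s),N\varepsilon\}.$$
Let $x_i^t$ be the law of $s_i$. Since $(r_i,s_i)$ is independent of $r_{-i}$,
$$h_i^t(x_i^t)=\mathbb E[v_i^t(s_i,r_{-i})-v_i^t(r)].$$
Write $O_i^t$ for the round's obedience regret. Write $F_i^t(y)$ for the round's gain from ignoring recommendations and playing the pure strategy $y$.

**Lemma C.3.** *In each round of a valid stage,*
$$\sum_iO_i^t\ge-\sum_ih_i^t(x_i^t)+\lambda e^t+8nk^t,\tag{6}$$
$$F_i^t(y)\ge h_i^t(y)-Ce^t-\lambda N\varepsilon .\tag{7}$$

*Proof.* Agent $i$'s payoff is $2+v$ plus the bonus and the insurance, where $v=v_i^t$.

For (6), compare $v(s)-v(r_i,s_{-i})$ with $v(s_i,r_{-i})-v(r)$. By Lemma A.1(b), only collisions contribute to their difference. The part due to $w_i$ is at most $\min\{4c(r,s),2\varepsilon\}$ in absolute value. By (1), the part due to $\kappa\theta_i^t$ is at most $4\min\{c(r,s),N\varepsilon\}$. Summed over agents, the expected discrepancy is at most $8nk^t$. The bonuses contribute at least $\lambda e^t$, by (3). The insurance contributes at least $16nk^t$, by Lemma A.1(a) and (2).

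For (7), discard the comparator's bonus and insurance, which are nonnegative. By (1), the actual bonus has mean at most $\lambda N\varepsilon$. The actual insurance has mean at most $16nN^2\,\mathbb E\min\{\varepsilon,p\}\le16nN^2e^t$. It remains to bound
$$X=[v(y,s_{-i})-v(s)]-[v(y,r_{-i})-v(r)].$$
Let $p'=\Pr[z_{(y,s_{-i})}\ne z_{(y,r_{-i})}]$. The part of $X$ due to $w_i$ is at most $\min\{2\varepsilon,2p+2p'\}$ in absolute value. Bounding the other part by (1) gives
$$|X|\le4N\big(\min\{\varepsilon,p\}+\min\{\varepsilon,p'\}\big).$$
Now $r_i$ is independent of $(r_{-i},s_{-i})$, and $\pi_i[z]\ge1/(2nN)$. By (2) and then (1),
$$\begin{aligned}\mathbb E\min\{\varepsilon,p'\}&\le\mathbb E\sum_z\chi(z)\kappa(z)\,r_{-i}[z](1-s_{-i}[z])\\&\le2nN\,\mathbb E\sum_z\chi(z)\kappa(z)\,r[z](1-s[z])\le2nN^2e^t .\end{aligned}$$
The total coefficient of $e^t$ is at most $16nN^2+4N+8nN^3\le17nN^3\le C$. □

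**Lemma C.4.** *Fix an agent $i$ and a block of a valid stage. With conditional probability at least $1-e^{-\Lambda}$,*
$$\sum_{t\in\text{block}}\big[h_i^t(x_i^t)-\gamma h_i^t(x_i^\circ)-8k^t\big]\le60N\sqrt{A\Lambda}.\tag{8}$$

*Proof.* Take $\theta^\star$ from Lemma C.2 for $w_i$ and $\pi_{-i}$, and let $f=\kappa(\theta^\star-\theta_i^t)$. Replacing $v_i^t$ by $f$ leaves $h_i^t$ unchanged. Therefore
$$\langle\theta^\star-\theta_i^t,g_i^t\rangle=(1-r_i[z^t])\big(f(z^t)-f(\tilde z^t)\big)-\gamma h_i^t(x_i^\circ).$$
Since $|f|\le2\kappa$, Lemma A.1(b) and (1) show that the mean of this quantity is at least the summand in (8).

Let $X_t=\langle\theta^\star-\theta_i^t,g_i^t\rangle-\|g_i^t\|_2^2/(2\sqrt A)$. Projection is nonexpansive, so
$$\|\theta_i^{t+1}-\theta^\star\|_2^2\le\|\theta_i^t-\theta^\star\|_2^2-2X_t/\sqrt A .$$
Telescoping gives $\sum_tX_t\le N\sqrt A/2$.

We have $\|g_i^t\|_1\le4$, and $\mathbb E\|g_i^t\|_1\le4N\varepsilon$ by (1). Over the $A/\varepsilon$ rounds of the block, $\sum_t\mathbb E\|g_i^t\|_1^2\le16NA$. Also $|X_t|\le4\|g_i^t\|_1\le16$, so $\sum_t\mathbb EX_t^2\le256NA$.

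Freedman's (1975) inequality states that martingale differences bounded by $b$, with total conditional variance at most $\sigma^2$, sum to at most $\sqrt{2\sigma^2\Lambda}+2b\Lambda/3$ with probability at least $1-e^{-\Lambda}$. Apply it to $\mathbb EX_t-X_t$ with $b=32$. The left side of (8) is then at most
$$N\sqrt A/2+8N\sqrt A+23\sqrt{NA\Lambda}+22\Lambda\le60N\sqrt{A\Lambda},$$
because $1\le\Lambda\le A$. □

### C.4 Assembly

*Proof of Theorem 3.2.* With probability at least $1-\delta$, inequality (8) holds for every agent in every block of a valid stage. Work on this event. The first stage is valid. Consider the end of any block such that all stages so far are valid.

Let $H_i=\sum_th_i^t$ and $\bar e=\sum_te^t$, summing over *all* rounds so far. The precisions of these rounds sum to at most $JA$. Put
$$Q=R(L)+60NJ\sqrt{A\Lambda},\qquad S=3Q/\gamma+2\lambda NJA .$$
The choice of $A$ gives $Q\le2A/\Theta$, and hence $S\le A/(48nN^2)$.

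Summing (6) and (8) cancels the collision terms:
$$\sum_i\sum_tO_i^t\ge\lambda\bar e-\gamma\sum_iH_i(x_i^\circ)-60nNJ\sqrt{A\Lambda}.\tag{9}$$
Apply the regret bound to (9) and to the sum of (7). For every strategy $x$, this gives
$$\lambda\bar e\le nQ+\gamma\sum_iH_i(x_i^\circ),\qquad H_i(x)\le R(L)+C\bar e+\lambda NJA.\tag{10}$$

**Upper bound on all strategies.** Substitute the second inequality of (10) into the first and use $\gamma nC=\lambda/2$. This yields $C\bar e\le Q/\gamma+R(L)+\lambda NJA$. Hence $H_i(x)\le S$ for all $i$ and $x$.

**Lower bound on the anchor.** Since $\bar e\ge0$, the first inequality of (10) gives $\sum_iH_i(x_i^\circ)\ge-nS$. So $H_i(x_i^\circ)\ge-(2n-1)S$ for each $i$. By (4), $\operatorname{osc}H_i\le2nNS$.

**Halving the error.** The same bound held at the end of the previous block. The sum of $h_i^t$ over the current block therefore has oscillation at most $4nNS\le A/(12N)$. Dividing by the block length gives
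$$\operatorname{osc}(u_i-f_i^\pi)(\cdot,\pi_{-i})\le\varepsilon/(12N).$$
Thus $u_i$ satisfies (5). Every solution $\hat u_i'$ then has $\operatorname{osc}(u_i-\hat u_i')(\cdot,\pi_{-i})\le\varepsilon/(6N)$ for all $\pi\in\Pi$. Lemma C.1 gives $\|u_i-\hat u_i'\|_i\le\varepsilon/2$. By induction all stages are valid, and the final error is at most $2^{-K}$. This proves (i).

**Negative regret.** In (9), use $H_j(x_j^\circ)\le S$ and bound each other agent's obedience regret by $R(L)$. This gives $\sum_tO_i^t\ge-\gamma nS-nQ\ge-2nS\ge-A$, proving (ii). □

**Remark C.5 (Contextual trigger regret).** Suppose instead that the bound $\mathrm{Reg}(t)$ of Anonymous (2027, Definition 2.3) holds for expected gains at every horizon $t$. Then the results of Sections 3 and 5 hold for any admissible $R\ge N\,\mathrm{Reg}$.

Obedience regret is the sum of the contextual obedience regrets over the agent's possible first recommendations, of which there are at most $N$. The only other comparators used are the strategies $y$ in (7). Replace $y$ by the following comparator $\tilde y$: play as in the actual round, but switch to $y$ if a recommendation differing from $y$ arrives before any disobedience. Its gain is a sum of at most $N$ contextual trigger gains.

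The bound on $\mathbb E|X|$ in Lemma C.3 holds for this random strategy too, because its upper bound on $\min\{\varepsilon,p'\}$ does not involve $y$. Against $r_{-i}$, the strategies $\tilde y$ and $y$ reach different leaves only if $z_s\ne z_r$. This adds at most $4N$ to the coefficient $17nN^3$, so (7) still holds.

## D PROOF OF THE LOWER BOUND

**A response rule.** For $0<b,\eta\le10^{-3}$, define a continuous nondecreasing function $p_{b,\eta}$ by
$$p_{b,\eta}(g)=\begin{cases}0,&g\le-2\eta,\\(g+2\eta)/(2\eta),&-2\eta\le g\le-\eta,\\1/2,&-\eta\le g\le2b,\\1-b/g,&g\ge2b.\end{cases}$$
Fix a mechanism and costs $c_1,c_2$. Given its message, let $g_i$ be agent $i$'s expected extra payment for working, minus $c_i$. This depends continuously on the other agent's strategy. By Brouwer's theorem, there are independent strategies in which each agent works with probability $p_i=p_{b,\eta}(g_i)$ after every message. Call this profile the *$(b,\eta)$-response*, and write $f_i=\min\{p_i,1-p_i\}$.

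Given its message, agent $i$ is paid at least $p_i(c_i+g_i)$ in expectation. With both costs equal to $1/2$, the principal's value is therefore at most $\mathbb E\Phi$, where
$$\Phi=\tfrac12(p_1+p_2)-2p_1p_2-p_1g_1-p_2g_2 .$$
If one cost is lower, this bound increases by at most the difference. Put $v^*=\frac12-\sqrt{2b}+b$ and $\xi=\min\{1,v^*-\Phi\}$.

**Lemma D.1.** *For every seed, $\xi\ge0$, and*
$$f_i\le4\xi+3\sqrt b\,\mathbf 1\{g_i>0\},\qquad\mathbf 1\{g_1>0\}+\mathbf 1\{g_2>0\}\le1+8\xi .$$

*Proof.* Assume $p_1\ge p_2$, and note that $p_ig_i\ge-2\eta p_i$. If $p_1\le1/2$, then $\Phi\le1/4+2\eta$. So $\xi\ge1/8$, and all claims follow.

Otherwise $g_1>0$ and $p_1g_1=b/f_1-b$. Hence
$$v^*-\Phi\ge\big(f_1/2+b/f_1-\sqrt{2b}\big)+p_2/4 .$$
The bracket is nonnegative by the AM–GM inequality. Thus $\xi\ge0$, $p_2\le4\xi$ and $f_1\le2\xi+3\sqrt b$. If $g_2>0$, then $p_2\ge1/2$, so $\xi\ge1/8$. □

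An agent who responds with its true cost gains at most $b$ by deviating when $g_i>0$, and at most $2\eta f_i$ otherwise. In particular, the $(b,b)$-response with true costs has one-round regret at most $b$.

**An informed candidate.** In $\Gamma_j^\eta$, recommend that only $j$ works. Pay $j$ the amount $1/2-\eta+\rho$ for working, where $\rho=\sqrt{a/2}$, and pay nothing else. If obedience regrets are at most $a$, then $j$ rests with probability at most $a/\rho$, and the other agent works with probability at most $2a$. Hence
$$W_1(a)\ge(\tfrac12+\eta-\rho)(1-a/\rho)-2a=\tfrac12+\eta-\sqrt{2a}-\eta\sqrt{2a}-a.\tag{11}$$

*Proof of Proposition 6.1.* The lower bound is (11) with $\eta=0$. For any candidate, the $(a,a)$-response is feasible for $G_a$. By Lemma D.1, its value is at most $\frac12-\sqrt{2a}+a$. □

*Proof of Theorem 6.2.* Set
$$\zeta=1-(4/5)^{1-\alpha},\quad c=\min\{\tfrac1{200},\tfrac\zeta4\},\quad L=T^{1/(2-\alpha)},\quad a=T^{\alpha-1},\quad b=a-30\eta^2 .$$
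Then $\eta=cL^{\alpha-1}$, $\eta^2T=c^2L^\alpha$, $\eta\le c\sqrt a$ and $a=o(\eta)$. For large $T$ we also have $\eta T\ge1$, $0<b\le\eta\le10^{-3}$ and $9\eta\le\sqrt b$.

**The behavior.** The agents first play the $(b,\eta)$-response as if both costs were $1/2$. Let $\xi_t$ be the mean of $\xi$ over the seed of round $t$. Let $\tau$ be the first round at which $\sum_{t\le\tau}\xi_t\ge\eta T$, or $T$ if there is none. Then $\sum_{t\le\tau}\xi_t\le2\eta T$. After round $\tau$, the agents play the $(b,b)$-response with their true costs.

**Value.** Round $t$ has value at most $v^*-\xi_t$ if $t\le\tau$, and at most $v^*+\eta$ afterwards. Whether or not the threshold is reached, $\bar V_T\le v^*$. Moreover,
$$\sqrt{2a}-\sqrt{2b}\le\frac{60\eta^2}{\sqrt{2a}}\le43c\eta .$$
Together with (11) and $a=o(\eta)$, this gives $v^*\le W_1(a)-\eta/2$ for large $T$.

**Regret.** Play up to $\tau$ does not depend on who is cheap. By Lemma D.1, this play determines an agent $j^*$ with
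$$\sum_{t\le\tau}\Pr[g_{j^*}>0\text{ in round }t]\le\tau/2+8\eta T,$$
where each probability is over that round's seed. Suppose $j^*$ is the cheap agent.

Up to round $\tau$, the cheap agent's true advantage from working is $g+\eta$, where $g=g_{j^*}$. With $f=f_{j^*}$, its gain from deviating is at most $b+\eta f$ if $g>0$, and at most $2\eta f$ otherwise. By Lemma D.1, this is at most
$$b\,\mathbf 1\{g>0\}+3\eta\sqrt b+8\eta\xi .$$
The other agent's gain is at most $b+8\eta\xi$. Both gains are also at most $b+\eta$. After round $\tau$, both are at most $b$.

Let $\mathcal R(t)$ be either agent's sum of maximal one-round gains up to $t$, which bounds its regret. With $t'=\min\{t,\tau\}$, the cheap agent satisfies
$$\mathcal R(t)\le b\min\{t',\tau/2\}+3\eta\sqrt b\,t'+b(t-t')+24\eta^2T .$$
The other agent satisfies $\mathcal R(t)\le bt+16\eta^2T$. We check three ranges, using $at\le(1-\zeta)t^\alpha$ for $t<4T/5$.

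- If $t\ge4T/5$, then $t'\ge3\tau/4$, so $b\tau/2+3\eta\sqrt b\,t'\le bt'$. Hence $\mathcal R(t)\le bt+24\eta^2T\le at\le t^\alpha$.
- If $L\le t<4T/5$, then $\mathcal R(t)\le at+3cat+24c^2L^\alpha\le(1-\zeta+4c)t^\alpha\le t^\alpha$.
- If $t<\min\{L,4T/5\}$, then $\mathcal R(t)\le(b+\eta)t\le(1-\zeta+c)t^\alpha\le t^\alpha$.

**Choosing the game.** Some fixed $j$ satisfies $\Pr[j^*=j]\ge1/2$. In $\Gamma_j^\eta$, add a safeguard: if the prescribed play would make $\mathcal R(t)>t^\alpha$ for either agent, the agents play exact Nash equilibria from that round on. These agents always have regret $R$. Couple their play with the play above. On the event $j^*=j$ the safeguard is never used, so $\bar V_T\le W_1(a)-\eta/2$. □
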